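\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title[]{Tractable Bayesian Networks Have a Small Consensus Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Several experts describe the same variables by different Bayesian network structures, and a single structure is wanted that asserts no independence rejected by any of them. Finding the smallest such structure is NP-hard, and the heuristics in use give no guarantee on the size of their output. In this paper, we prove that a small one exists whenever the given networks are few and tractable. Specifically, any $m$ structures of treewidth at most $w$ can be combined into one of in-degree less than $10m^2(w+1)$, regardless of the number of variables. Moreover, if arbitrary structures have triangulations with $e$ edges in total, then $O(m^2e)$ arcs suffice. We show that both bounds are optimal up to a constant factor, and that among subgraph-closed classes of skeletons only those of bounded treewidth admit a bound on the in-degree. For fixed $m$, we obtain constant-factor approximation algorithms for networks of bounded treewidth and for decomposable networks of any treewidth. The upper bounds follow from a theorem about arbitrary undirected graphs: separate elimination orderings of several graphs can be merged, in nearly linear time, into one ordering that is almost as good for all of them.
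\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The structure of a Bayesian network (BN) is a directed acyclic graph (DAG), which encodes conditional independences. When several experts or learning algorithms supply DAGs $G^1,\ldots,G^m$ over the same $n$ variables, one may wish to replace them by a single DAG that encodes only independences found in all of them. We call such a DAG a \emph{common map}. It can represent the distribution of every expert exactly. \citet{Pena2011} defines a \emph{consensus DAG} as a common map with the fewest parameters, and proves that finding one is NP-hard. Building on \citet{MA1992,MA1993}, he also shows how to compute the best common map consistent with a given node ordering. The whole difficulty is therefore in choosing the ordering.

This leaves open whether a good ordering exists at all. Each expert may have an excellent ordering of her own, but it can be useless for the others. For instance, let $G^1$ be the chain $1\rightarrow\cdots\rightarrow n$ with an arc from $1$ to every other node, and let $G^2$ be the reverse chain with an arc from $n$ to every other node. The ordering of either expert yields a complete DAG. Here the ordering $1,n,2,3,\ldots$ yields in-degree three, but this is because the union of the two graphs has small treewidth. In general, the union of just two chains may be a large grid.

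In this paper, we prove that good individual orderings can always be merged into a good common ordering (Theorem \ref{the:order}). It follows that $m$ DAGs of treewidth $w$ have a common map of in-degree $O(m^2w)$. Thus, for fixed $m$, $w$ and number of states, the consensus DAG has $O(n)$ parameters. For arbitrary DAGs and fixed $m$, there is a common map whose number of arcs is linear in the size of their triangulations, and one whose number of parameters is polynomial in the size of their junction trees (Theorem \ref{the:consensus}). These bounds give approximation algorithms, including a constant-factor one for a class that contains the instances in Pe\~na's hardness proof. We also prove converses. The order $m^2w$ is exact (Theorem \ref{the:tight}), and the dependence on treewidth cannot be removed (Theorems \ref{the:sinks} and \ref{the:dichotomy}).

Several earlier works are related to ours. \citet{SM2003} combine DAGs that are assumed to share an ordering. \citet{Puerta2021} choose the ordering greedily and evaluate the result experimentally. \citet{Torrijos2026} limit the treewidth of the combined DAG by discarding arcs, so their output need not be a common map. The closest results come from outside this literature. \citet{DP2017}, in a work on distribution testing, prove that two trees have a common factorization with at most five conditioning variables per factor. This is the case $m=2$, $w=1$ of our bound, with a better constant. Their argument uses that a repair in one tree creates at most one defect in the other, which fails for three trees or for larger separators. \citet[Theorem 1.7]{HK2021} construct a common ordering of several graphs for generalized coloring numbers. Applied to paths of unrestricted length, their bound is quadratic in the treedepth, and it gives in-degree $O(m^2w^2\log^2n)$. The resulting bound on the number of parameters is superpolynomial even for trees. \citet[Corollary 5.2]{Siebertz2026} obtains a common ordering with bounds that are polynomial in the length of the paths considered, and hence say nothing for unrestricted paths.

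Our construction has the same outer scheme as that of Siebertz: nested sets of nodes are grown, and the levels are revisited until no local violation remains. Placing separators ahead of what they separate goes back to nested dissection \citep{George1973}. What we add is a repair step that controls paths of every length, and a choice of thresholds that controls the whole distribution of clique sizes.

Note that our subject is the size of the combined structure. How the experts' parameters should then be pooled is a separate question, for which we refer to \citet{PW1999}.

Section \ref{sec:preliminaries} fixes the terminology. Section \ref{sec:order} constructs the common ordering, and Section \ref{sec:consensus} applies it to DAGs. Sections \ref{sec:tight} and \ref{sec:necessary} contain the lower bounds. Section \ref{sec:efficiency} analyzes the running time, and Section \ref{sec:discussion} discusses what remains open.

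\section{Preliminaries}\label{sec:preliminaries}

Unless otherwise stated, graphs have node set $V$, with $n=|V|$, and the variable $v$ has $r_v\geq2$ states. The \emph{family} $Fa_G(v)$ of $v$ in a DAG $G$ consists of $v$ and its parents $Pa_G(v)$. The \emph{in-degree} of $G$ is $\max_v|Pa_G(v)|$, and its \emph{number of parameters} is $\sum_v(r_v-1)\prod_{u\in Pa_G(v)}r_u$. Every node counts as its own ancestor. The \emph{skeleton} of $G$ is obtained by dropping the directions. The \emph{moral graph} is the undirected graph that joins two nodes if they lie in a common family. We call $G$ \emph{decomposable} if these two graphs coincide, and a \emph{polytree} if the skeleton is a forest.

We write $I(G)$ for the set of d-separation statements of $G$. Two nodes $u$ and $v$ are d-separated by $Z$ iff $Z$ separates them in the moral graph of the sub-DAG induced by the ancestors of $Z\cup\{u,v\}$ \citep{Lauritzen1990}. A DAG $H$ is a \emph{common map} of $G^1,\ldots,G^m$ if $I(H)\subseteq\bigcap_iI(G^i)$.

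Let $Pre_\alpha(v)$ denote the nodes that precede $v$ in an ordering $\alpha$. A DAG is \emph{consistent} with $\alpha$ if all its arcs point forward. The minimal directed independence map $G_\alpha$ of $G$ relative to $\alpha$ has the arc $u\rightarrow v$ iff $u\in Pre_\alpha(v)$ and $Pre_\alpha(v)\setminus\{u\}$ does not d-separate $u$ and $v$ in $G$ \citep{Pearl1988}. Let $H_\alpha$ be the union of $G^1_\alpha,\ldots,G^m_\alpha$. Then $H_\alpha$ is a common map, and it can be computed in $O(mn^3)$ time \citep[Theorem 4 and Section 7]{Pena2011}. Every common map $H$ consistent with $\alpha$ contains $H_\alpha$, because a predecessor of $v$ that is not its parent in $H$ is d-separated from $v$ in $H$ by the other predecessors.

Now let $U$ be an undirected graph. The \emph{boundary} of a set of nodes consists of the nodes outside it that have a neighbor in it. Let $D_\alpha(v)$ be the connected component of $v$ in $U-Pre_\alpha(v)$. The \emph{bag} $B_\alpha(v)$ consists of $v$ and the boundary of $D_\alpha(v)$. All the nodes of this boundary precede $v$. The bag is the clique formed at $v$ when the nodes are eliminated from last to first \citep{Rose1976}. Passing to a subgraph of $U$ can only shrink it. The \emph{width}, \emph{size} and \emph{largest table} of $\alpha$ are, respectively,
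\[
\max_v|B_\alpha(v)|-1,\qquad \sum_v(|B_\alpha(v)|-1),\qquad \max_v\prod_{u\in B_\alpha(v)}r_u .
\]
The size is the number of edges of the triangulation of $U$ produced by $\alpha$. The \emph{treewidth} of $U$ is the least width of an ordering. The treewidth of a DAG is that of its moral graph.

Finally, we allow weights $\omega:V\rightarrow[1,\infty)$, and write $\omega(A)=\sum_{v\in A}\omega(v)$. The \emph{profile} of $\alpha$ in $U$ is the non-increasing step function
\[
N_\alpha(k)=\omega(\{v:\omega(B_\alpha(v))>k\}),\qquad k>0.
\]
With unit weights, it counts the bags that have more than $k$ nodes.

\section{A Good Common Ordering Always Exists}\label{sec:order}

We need three lemmas about a single graph $U$ with an ordering $\beta$. They are proven in the appendix. The first collects standard facts about elimination.

\begin{lem}\label{lem:forest}
There is a rooted forest $F$ over $V$ in which the subtree rooted at $v$ has node set $D_\beta(v)$. Moreover:
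\begin{enumerate}
\item[(a)] If $c$ is a root, then $B_\beta(c)=\{c\}$. If $c$ is immediately below $x$, then $B_\beta(c)\setminus\{c\}\subseteq B_\beta(x)$.
\item[(b)] If $u$ and $u'$ lie in a common bag and $u$ precedes $u'$, then $u\in B_\beta(u')$.
\end{enumerate}
\end{lem}

We call $F$ the \emph{elimination forest}. For $X\subseteq V$, the connected components of $F-X$ are called \emph{pieces}. The \emph{top} of a piece is its node closest to the root.

\begin{lem}\label{lem:pieces}
Let $D$ be a non-empty connected set in $U$ that is disjoint from $\bigcup_{x\in X}B_\beta(x)$. Then there is a piece $Q$ of $F-X$, with top $c$, such that $D\subseteq Q$ and the boundary of $D$ is contained in $Q\cup B_\beta(c)$.
\end{lem}

The third lemma says that large bags overlap so much that their union is small.

\begin{lem}\label{lem:heavy}
For every $k>0$, the union of the bags of weight greater than $2k$ has weight at most $2N_\beta(k)$.
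\end{lem}

Now let $U^1,\ldots,U^m$ be arbitrary graphs with orderings $\beta^1,\ldots,\beta^m$. We write $B^i_\beta$, $N^i_\beta$ and $F^i$ for the bags, profile and elimination forest of $\beta^i$ in $U^i$, and $b_i$ for the largest weight of such a bag. We write $B^i_\alpha$ and $N^i_\alpha$ for the bags and profile in $U^i$ of another ordering $\alpha$. Fix positive numbers $\mu_1,\ldots,\mu_m$ with $\sum_i1/\mu_i\leq1$. They specify how the loss is shared among the graphs, and the default is $\mu_i=m$. Put $W=\omega(V)$, $W_t=W/2^t$ and $h=\lceil\log_2W\rceil$.

Our algorithm, Construct $\alpha$, is shown in Figure \ref{fig:construct}. For each graph $i$ and each level $t\in\{0,\ldots,h\}$, it keeps a set $X^i_t$ of nodes at which $F^i$ has been cut. These sets determine
\begin{equation}\label{eq:sets}
P_t=\bigcup_{i=1}^m\ \bigcup_{x\in X^i_t}B^i_\beta(x),\qquad S_0=V,\qquad S_{t+1}=P_t\cup\cdots\cup P_h .
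\end{equation}
Thus, $S_0\supseteq S_1\supseteq\cdots\supseteq S_{h+1}$. The \emph{load} of a piece $Q$ of $F^i-X^i_t$ is $\omega(Q\cap S_t)$. A \emph{centroid} of $Q$ is a node whose removal leaves pieces with at most half the load of $Q$ each. Every weighted tree has one. The aim is that $S_{t+1}$ breaks $S_t$ into light parts in every graph. A cut made for one graph enlarges the sets $S_t$, and so it may force further cuts in any graph and at other levels. The main point of the proof is that these cascades stay small.

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Construct $\alpha$($U^1,\ldots,U^m$, $\beta^1,\ldots,\beta^m$, $\omega$, $\mu_1,\ldots,\mu_m$)}\\
\\
1 & For all $1\leq i\leq m$ and $0\leq t\leq h$\\
2 & \hspace{0.3cm} Let $q^i_t$ be the least $k>0$ with $N^i_\beta(k)\leq W_t/(72\mu_i)$\\
3 & \hspace{0.3cm} $k^i_t=\min(2q^i_t,b_i)$\\
4 & \hspace{0.3cm} $X^i_t=\{x:\omega(B^i_\beta(x))>k^i_t\}$\\
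5 & Compute the sets in (\ref{eq:sets})\\
6 & While some $F^i-X^i_t$ has a piece $Q$ with load greater than $9\mu_ik^i_t$\\
7 & \hspace{0.3cm} Add a centroid of $Q$ to $X^i_t$\\
8 & \hspace{0.3cm} Update the sets in (\ref{eq:sets})\\
9 & Return any ordering that lists $S_h$, then $S_{h-1}\setminus S_h$, \ldots, then $S_0\setminus S_1$\\
\\
\hline
\end{tabular}
\caption{Construct $\alpha$. The minimum in line 2 is attained at the weight of some bag.}\label{fig:construct}
\end{figure}

\begin{thm}\label{the:order}
Construct $\alpha$ returns an ordering $\alpha$ such that, for every $i$,
\begin{enumerate}
\item[(a)] $\omega(B^i_\alpha(v))\leq10\mu_ib_i$ for every node $v$, and
\item[(b)] $N^i_\alpha(20\mu_ik)\leq72\mu_iN^i_\beta(k)$ for every $k>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Each iteration enlarges some $X^i_t$, so there are at most $mn(h+1)$ iterations. We first prove that, whenever line 6 is reached,
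\begin{equation}\label{eq:invariant}
\omega(P_t)\leq W_t/4\qquad\text{for all }t.
\end{equation}
By summing a geometric series, (\ref{eq:invariant}) implies
\begin{equation}\label{eq:levels}
\omega(S_t)\leq W_t\qquad\text{for all }t.
\end{equation}

The set $X^i_t$ created in line 4 is empty if $k^i_t=b_i$. Otherwise $k^i_t=2q^i_t$, and Lemma \ref{lem:heavy} applies. In both cases, the union of its bags has weight at most $W_t/(36\mu_i)$. Summing over $i$ shows that (\ref{eq:invariant}) holds initially.

Assume that (\ref{eq:invariant}) holds at the start of an iteration, and consider the moment between its lines 7 and 8. At this moment (\ref{eq:levels}) still holds. Fix any $i$ and $t$, put $\tau=9\mu_ik^i_t$, and define
\[
\Phi=\sum_Q\max\bigl(0,\ \omega(Q\cap S_t)-\tau/2\bigr),
\]
where $Q$ ranges over the pieces of $F^i-X^i_t$. After line 5 we have $\Phi\leq\omega(S_t)$. When a node $v$ enters $S_t$, $\Phi$ grows by at most $\omega(v)$. No node ever leaves $S_t$. Hence, the initial value of $\Phi$ and all its increases so far add up to at most $W_t$.

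Each execution of line 7 for this $i$ and $t$ decreases $\Phi$ by at least $\tau/2$. To see it, let $\ell>\tau$ be the load of the piece that is cut. It contributes $\ell-\tau/2$ to $\Phi$. If at most one of the new pieces has load above $\tau/2$, then the new pieces contribute at most $\ell/2-\tau/2$. If two or more do, then they contribute at most $\ell-\tau$.

Since $\Phi\geq0$, line 7 has so far been executed at most $2W_t/\tau$ times for this $i$ and $t$. The bag of each node added in this way has weight at most $k^i_t$, by line 4. Therefore, after line 8,
\[
\omega(P_t)\leq\sum_{i=1}^m\left(\frac{W_t}{36\mu_i}+\frac{2W_t}{9\mu_i}\right)\leq\frac{W_t}{4}.
\]
This proves (\ref{eq:invariant}).

From now on, all sets have their final values. Since $W_h\leq1$ and every node has weight at least one, $S_{h+1}=P_h$ is empty. Thus, each node $v$ lies in $S_t\setminus S_{t+1}$ for exactly one $t\in\{0,\ldots,h\}$, and
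\[
P_t\subseteq S_{t+1}\subseteq Pre_\alpha(v)\subseteq S_t .
\]
The component of $v$ in $U^i-Pre_\alpha(v)$ is therefore disjoint from the bags of the nodes in $X^i_t$. By Lemma \ref{lem:pieces}, there is a piece $Q$ of $F^i-X^i_t$, with top $c$, such that $B^i_\alpha(v)\subseteq Q\cup B^i_\beta(c)$. Also $B^i_\alpha(v)\subseteq S_t$. The loop has ended and $c\notin X^i_t$, so
\begin{equation}\label{eq:bag}
\omega(B^i_\alpha(v))\leq\omega(Q\cap S_t)+\omega(B^i_\beta(c))\leq9\mu_ik^i_t+k^i_t\leq10\mu_ik^i_t .
\end{equation}
As $k^i_t\leq b_i$, this proves (a).

For (b), suppose that $\omega(B^i_\alpha(v))>20\mu_ik$. Then (\ref{eq:bag}) gives $k^i_t>2k$, and so $q^i_t>k$. By line 2, $W_t<72\mu_iN^i_\beta(k)$. Let $t^*$ be the least level that satisfies this last inequality. Every such node $v$ lies in $S_{t^*}$, whose weight is at most $W_{t^*}$ by (\ref{eq:levels}). This proves (b).
\end{proof}

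With unit weights and $\mu_i=m$, integrating (b) against $pk^{p-1}$ gives
\[
\sum_v|B^i_\alpha(v)|^p\leq72m\,(20m)^p\sum_v|B^i_\beta(v)|^p\qquad\text{for all }p\geq1.
\]
For $p=1$ and $p=2$, these sums measure the storage and the work of a sparse Cholesky factorization. So any fixed number of symmetric sparsity patterns share a permutation that is within a constant factor of optimal for each of them, in either measure.

\section{Tractable DAGs Have a Small Consensus DAG}\label{sec:consensus}

The next lemma, also proven in the appendix, relates families to bags.

\begin{lem}\label{lem:dag}
The family of $v$ in $G_\alpha$ equals the bag of $v$, under $\alpha$, in the moral graph of the sub-DAG of $G$ induced by the ancestors of $Pre_\alpha(v)\cup\{v\}$. In particular, it is contained in the bag of $v$ in the moral graph of $G$.
\end{lem}

\begin{thm}\label{the:consensus}
Let $G^1,\ldots,G^m$ be arbitrary DAGs. For each $i$, let an ordering of the moral graph of $G^i$ be given, with width $w_i$, size $e_i$ and largest table $T_i$. Then each of the following can be found in polynomial time:
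\begin{enumerate}
\item[(a)] A common map with at most $10m\sum_i(w_i+1)$ nodes in each family, and at most $1460m^2\sum_ie_i$ arcs.
\item[(b)] A common map with at most $(T_1\cdots T_m)^{10m}$ joint states in each family, and hence at most $n(T_1\cdots T_m)^{10m}$ parameters.
\end{enumerate}
\end{thm}

\begin{proof}
Run Construct $\alpha$ on the moral graphs with $\mu_i=m$, and return $H_\alpha$. The running time is discussed in Section \ref{sec:efficiency}. By Lemma \ref{lem:dag},
\[
Fa_{H_\alpha}(v)\subseteq B^1_\alpha(v)\cup\cdots\cup B^m_\alpha(v).
\]
With $\omega(v)=\log_2r_v$ we have $b_i=\log_2T_i$, and Theorem \ref{the:order}(a) gives (b). With unit weights, it gives the first bound in (a).

It remains to count the arcs for unit weights. Under any ordering, a bag is a singleton iff its node is the first of its connected component. Hence $N^i_\alpha(1)=N^i_\beta(1)\leq e_i$. The size of an ordering is the integral of its profile over $[1,\infty)$. By Theorem \ref{the:order}(b), the number of arcs of $G^i_\alpha$ is then at most
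\begin{align*}
\int_1^\infty N^i_\alpha(k)\,dk&\leq20mN^i_\alpha(1)+20m\int_1^\infty N^i_\alpha(20mk)\,dk\\
&\leq(20m+1440m^2)\,e_i .
\end{align*}
Summing over $i$ completes the proof.
\end{proof}

Let $m$ be fixed. Part (b) says that BNs with junction trees of polynomial size have a consensus DAG with polynomially many parameters. Each expert's conditional probability tables for the common map can then be computed in polynomial time as well, since each entry is a ratio of two probabilities that variable elimination computes in her own BN. Part (a) is informative beyond tractable BNs. For instance, planar moral graphs have orderings of size $O(n\log n)$ \citep{Lipton1979}, so the corresponding DAGs have a common map with $O(n\log n)$ arcs.

We now compare the output with the optimum.

\begin{cor}\label{cor:approx}
The following can be done in polynomial time.
\begin{enumerate}
\item[(a)] For fixed $m$, $w$ and $r$, and given $m$ DAGs of treewidth at most $w$ over variables with at most $r$ states, finding a common map whose number of parameters is within a constant factor of that of the consensus DAG.
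\item[(b)] Given $m$ DAGs of any treewidth, each of them decomposable or a polytree, finding a common map whose largest family is within a factor $10m^2$ of the minimum. If all are decomposable, then its number of arcs is also within a factor $1460m^3$ of the minimum.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), orderings of width at most $w$ can be found in linear time \citep{Bodlaender1996}. Theorem \ref{the:consensus}(a) gives at most $nr^{10m^2(w+1)}$ parameters, whereas every DAG has at least $n$.

In (b), each moral graph is chordal and its maximal cliques are families. So we can find an ordering without fill \citep{Rose1976}, and for it $w_i+1$ is the size of the largest family of $G^i$. Consider any family of $G^i$ and any ordering $\alpha$. By Lemma \ref{lem:dag}, the last node of the family in $\alpha$ has all the others as parents in $G^i_\alpha$. Hence, every common map has a family with at least $\max_i(w_i+1)$ nodes. If $G^i$ is decomposable, then $e_i$ is its number of arcs. Adjacent nodes are never d-separated, so every common map has at least $e_i$ arcs. Now apply Theorem \ref{the:consensus}(a).
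\end{proof}

The hardness proof of \citet{Pena2011} uses three polytrees of in-degree at most three over variables with at most nine states. So the exact problem is already NP-hard in the setting of part (a).

A small in-degree does not imply a small treewidth. However, we can also keep the treewidth close to the least possible.

\begin{cor}\label{cor:treewidth}
Let $G^1,\ldots,G^m$ have treewidth at most $w$, and let $w^*$ be the least treewidth of a common map. Then some common map has in-degree less than $20m^2(w+1)$ and treewidth less than $20(w^*+1)$.
\end{cor}

\begin{proof}
Let $U^0$ be the union of the $m$ moral graphs. Two nodes are non-adjacent in a moral graph iff all the other nodes d-separate them. So the moral graph of every common map contains $U^0$, and $U^0$ has treewidth at most $w^*$. Apply Theorem \ref{the:order} to $U^0$ and the $m$ moral graphs, with orderings of least width, unit weights, $\mu_0=2$, and $\mu_i=2m$ for $i\geq1$. The in-degree of $H_\alpha$ is bounded as before. Each family of $H_\alpha$ lies in a bag of $\alpha$ in $U^0$. Hence, the moral graph of $H_\alpha$ is a subgraph of the triangulation of $U^0$ produced by $\alpha$, whose cliques have at most $20(w^*+1)$ nodes.
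\end{proof}

\section{The Bounds are Tight}\label{sec:tight}

If $m$ DAGs of treewidth $w$ are consistent with a single ordering, then their union is a common map of in-degree at most $mw$. The next theorem shows that conflicting orderings do cost a further factor of order $m$. It also shows that the factor $m^2$ in the number of arcs is needed.

\begin{thm}\label{the:tight}
Let $m\geq4$. Each of the following holds for arbitrarily large $n$.
\begin{enumerate}
\item[(a)] For any given $w\geq1$, there are $m$ decomposable DAGs of treewidth $w$ all of whose common maps have at least $(m-1)(m-3)wn/8$ arcs.
\item[(b)] There are $m$ decomposable DAGs, with $e\geq n$ arcs in total, all of whose common maps have at least $(m-1)(m-3)e/192$ arcs.
\end{enumerate}
\end{thm}

\begin{proof}
We use a standard graph without four-cycles. Let $p\geq m$ be a prime. The graph $\Gamma$ has the $M=mp$ vertices $(i,a)$ with $1\leq i\leq m$ and $a\in\mathbb{Z}_p$. We call $i$ the color of $(i,a)$. Vertices $(i,a)$ and $(j,b)$ are adjacent iff $i\neq j$ and $a+b=ij$ in $\mathbb{Z}_p$. Each vertex has exactly one neighbor of each other color. Two distinct vertices $(j,b)$ and $(j',b')$ have at most one common neighbor $(i,a)$, because $b-b'=i(j-j')$ forces $j\neq j'$ and determines $i$, and then $a$.

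Replace the vertices $x$ of $\Gamma$ by disjoint sets of nodes $V_x$. For each $x$ of color $i$, the DAG $G^i$ has a complete DAG on $V_x$ and, for each neighbor $y$ of $x$, some arcs from $V_x$ to $V_y$ that we specify below. It has no other arcs. The parts of $G^i$ that belong to different $x$ are disjoint, and the parents of each node lie in one complete set $V_x$. So $G^i$ is decomposable.

Let $H$ be a common map, and let $\alpha$ be an ordering consistent with it. In each of the two cases, we will find a number $g$ and distinct positions $t_x$ in $\alpha$ with the following property:
\begin{quote}
If $y$ is a neighbor of $x$ and $t_y<t_x$, then at least $g$ nodes of $V_y$ lie before position $t_x$ and have a parent in $V_x$ at position $t_x$ or later.
\end{quote}
Here, parents refer to $G^i$, where $i$ is the color of $x$. Let $u$ and $u'$ be two such nodes for the same $x$, with such parents $c$ and $c'$. Either $c=c'$, or $c$ and $c'$ are adjacent. So $G^i$ has a path from $u$ to $u'$ that has no colliders and whose inner nodes come after both $u$ and $u'$. Then $u$ and $u'$ are adjacent in $G^i_\alpha$, and hence in $H$.

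Let $d_x$ be the number of neighbors $y$ of $x$ with $t_y<t_x$. Each pair $y,y'$ of them yields $g^2$ arcs between $V_y$ and $V_{y'}$, and no pair arises from two different $x$. The average of the $d_x$ is $(m-1)/2$. By convexity, the number of arcs of $H$ is at least
\begin{equation}\label{eq:count}
g^2\sum_x\binom{d_x}{2}\geq g^2M\,\frac{(m-1)(m-3)}{8}.
\end{equation}

For (a), let $|V_x|=w$ and take all the arcs from $V_x$ to $V_y$. Each $G^i$ has treewidth $w$, and $n=Mw$. Let $t_x$ be the position of the last node of $V_x$. The property holds with $g=w$, and (\ref{eq:count}) gives the claim.

For (b), let $V_x$ be an $s\times s$ array, where $s\geq m$ is even. Give each node in column $j$ of $V_y$ the nodes in row $j$ of $V_x$ as parents. Then
\[
n\leq e=M\left(\binom{s^2}{2}+(m-1)s^3\right)\leq\frac32Ms^4 .
\]
Sort the rows of $V_x$ by the position of their last node. Call the first $s/2$ rows early and the others late. Let $t_x$ be the last position occupied by an early row. Suppose that $t_y<t_x$. A node of $V_y$ is as the property requires if it is in an early row of $V_y$ and its column number is that of a late row of $V_x$. So the property holds with $g=s^2/4$, and (\ref{eq:count}) gives the claim.
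\end{proof}

In (a), the average number of parents is $\Omega(m^2w)$. By convexity and Theorem \ref{the:consensus}, the consensus DAG of $m$ DAGs of treewidth $w$ over binary variables thus has $2^{\Theta(m^2w)}$ parameters per variable in the worst case.

\section{Bounded Treewidth is Necessary}\label{sec:necessary}

Our upper bounds ignore the directions of the arcs and pay for a triangulation of each moral graph. The next theorem shows that, for every DAG with few sinks, a few trees can force this price to be paid. The \emph{star} at $s$ is the DAG whose arcs are $s\rightarrow v$ for all $v\neq s$, i.e. the naive Bayes structure with class variable $s$.

\begin{thm}\label{the:sinks}
Let $H$ be a common map of a DAG $G$ and the stars at the sinks of $G$. Let $\alpha$ be consistent with $H$. Then $Fa_H(v)$ contains the bag $B_\alpha(v)$ of the moral graph of $G$, for every $v$. In particular, the in-degree of $H$ is at least the treewidth of $G$, and the skeleton of $H$ contains a triangulation of the moral graph of $G$.
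\end{thm}

\begin{proof}
If all the sinks precede $v$, then every node is an ancestor of $Pre_\alpha(v)$ in $G$, and Lemma \ref{lem:dag} gives the claim. Otherwise, some sink $s$ is not in $Pre_\alpha(v)$. In the star at $s$, each $u\in Pre_\alpha(v)$ is joined to $v$ by an arc if $v=s$, and by the path $u\leftarrow s\rightarrow v$ if $v\neq s$. Neither is blocked by $Pre_\alpha(v)\setminus\{u\}$. So every predecessor of $v$ is a parent of $v$ in $H$.
\end{proof}

\citet{Pena2011} suggests bounded in-degree as a restriction worth studying. The next theorem determines for which skeletons this restriction carries over to a common map.

\begin{thm}\label{the:dichotomy}
Let $\mathcal C$ be a class of undirected graphs closed under taking subgraphs, and fix $m\geq2$ and $d\geq2$. The following are equivalent.
\begin{enumerate}
\item[(a)] The graphs in $\mathcal C$ have bounded treewidth.
\item[(b)] There is a number $K$ such that any $m$ DAGs over the same nodes, with in-degree at most $d$ and skeletons in $\mathcal C$, have a common map of in-degree at most $K$.
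\end{enumerate}
\end{thm}

\begin{proof}
Assume (a). Take a tree decomposition of width $w$ of the skeleton of a DAG, and replace each occurrence of a node by its family. The result is a tree decomposition of the moral graph, because the subtree of each child of a node meets the subtree of that node. Its width is less than $(d+1)(w+1)$. So (b) follows from Theorem \ref{the:consensus}.

Assume that (a) fails, and let $s\geq3$. Consider the DAG with nodes $(i,j)$, $1\leq i,j\leq2s$, in which each odd row is a path directed from left to right, each even row is a path directed from right to left, and $(i,j)\rightarrow(i+1,j)$ whenever $i<2s$ and $i+j$ is odd. It has a directed path that runs through all the nodes, row by row. Each node has at most two parents and at most two children. The skeleton, a \emph{wall}, is planar and has maximum degree three. Every graph of large enough treewidth contains a given planar graph as a minor \citep{RS1986}, and hence contains a subdivision of it if its maximum degree is three. So $\mathcal C$ contains a subdivision of the wall. Let $G^1$ be this subdivision, with each path directed like the arc it replaces. Let $G^2=\cdots=G^m$ be $G^1$ with all the arcs reversed.

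Let $\alpha$ be any ordering, and let $a$ be its first node. Then $a$ is a node of the wall in some row $i$, or it subdivides an arc that leaves row $i$. If $i>s$, then the part of the subdivision spanned by rows $1,\ldots,s-1$ consists of ancestors of $a$ in $G^1$. If $i\leq s$, then the part spanned by rows $s+2,\ldots,2s$ consists of ancestors of $a$ in $G^2$. Let $J$ denote the skeleton of this part. Contracting columns $2j-1$ and $2j$ within each row shows that $J$ has the $(s-1)\times s$ grid as a minor. So its treewidth is at least $s-1$.

For every node $v$ of $J$, we have $a\in Pre_\alpha(v)\cup\{v\}$. By Lemma \ref{lem:dag}, the family of $v$ in $H_\alpha$ contains the bag of $v$ in $J$. One of these bags has at least $s$ nodes. Thus, every common map has in-degree at least $s-1$. Since $s$ is arbitrary, (b) fails.
\end{proof}

Taking the wall itself, we obtain a DAG of in-degree two whose consensus with its own reversal has $2^{\Omega(\sqrt n)}$ parameters.

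\section{Construct $\alpha$ is Efficient}\label{sec:efficiency}

Construct $\alpha$ performs at most $mn(h+1)$ iterations, so it runs in polynomial time for both choices of weights in Theorem \ref{the:consensus}. The weights $\log_2r_v$ need no rounding, since exponentiating turns each comparison into one between integers of polynomial length. We now show that, for unit weights, the running time is
\[
O\Bigl(mn\log^2n+\sum_ie_i\log n\Bigr),
\]
where $e_i$ is the size of $\beta^i$.

The bags and the forest of $\beta^i$ can be computed in $O(n+e_i)$ time \citep{Rose1976}, and line 2 only requires sorting the bag sizes. Each bag is scanned at most once per level. By (\ref{eq:levels}), there are at most $2n$ insertions into the sets $S_0,\ldots,S_h$, the initial ones included.

For each $i$ and $t$, we keep for every piece a list of its nodes in $S_t$, and we keep the overloaded pieces in a queue. We mark the roots of $F^i$ and the nodes immediately below $X^i_t$. The top of the piece of a node is then its nearest marked ancestor. With a segment tree over the preorder of $F^i$, marking a node and finding this ancestor take $O(\log n)$ time each. There are $O(mn\log n)$ markings in all.

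Consider cutting a piece of load $\ell$. The deepest node that has more than $\ell/2$ of the listed nodes in its subtree is a centroid. To find it, sort the list in preorder, compute the lowest common ancestor of each two entries that are $\lfloor\ell/2\rfloor$ places apart, and take the deepest result. This and distributing the list among the new pieces take $O(\ell\log n)$ time. Finally, consider the sum of $\ell\log_2\ell$ over all the pieces. An insertion into some $S_t$ raises it by $O(m\log n)$, and cutting a piece of load $\ell$ lowers it by at least $\ell$. So the loads of all the pieces ever cut add up to $O(mn\log n)$, which gives the stated bound.

The orderings $\beta^i$ may come from any triangulation method, and each expert can compute hers alone. In particular, if her DAG has treewidth $w$, then an ordering of width at most $2w+1$ can be found in $2^{O(w)}n$ time \citep{Korhonen2021}. For fixed $m$ and a bounded number of states, the total running time and the number of parameters therefore remain polynomial up to $w=O(\log n)$.

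\section{Discussion}\label{sec:discussion}

In this paper, we have determined, up to a constant factor, the in-degree and the number of arcs needed to combine $m$ BN structures of treewidth $w$. The cost of their disagreement per variable does not grow with the number of variables, and it is quadratic in the number of experts. We have also given an algorithm that supplies the method of Matzkevich, Abramson and Pe\~na with a node ordering that attains these bounds.

The results have limits. Our constants are large, and they appear in the exponent of the number of parameters. In practice, the ordering is probably best used as a starting point for a local search, which preserves the guarantee on whichever quantity it minimizes. Moreover, a small common map need not admit efficient inference. If one chain runs through a grid row by row and another column by column, then the moral graph of every common map contains the grid. Corollary \ref{cor:treewidth} only says that our construction can be made to lose at most a constant factor in treewidth.

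Two questions remain open. The first is whether the approximation factors in Corollary \ref{cor:approx}(b) must grow with $m$. Theorem \ref{the:tight} does not settle this, because it bounds the optimum itself. The second is which classes of DAGs, as opposed to classes of skeletons, always have common maps of bounded in-degree. By Theorem \ref{the:sinks}, if such a class contains the stars and has unbounded treewidth, then its members must have unboundedly many sinks.

\section*{Appendix: Proofs of Lemmas \ref{lem:forest}--\ref{lem:dag}}

\begin{proof}[Proof of Lemma \ref{lem:forest}]
The roots of $F$ are the first nodes of the components of $U$. For a root $c$, the set $D_\beta(c)$ is its whole component, and so $B_\beta(c)=\{c\}$. Suppose that $x$ has been placed in $F$. For each component $C$ of the subgraph induced by $D_\beta(x)\setminus\{x\}$, place the first node $c$ of $C$ immediately below $x$. Each node in the boundary of $C$ is $x$ or is in the boundary of $D_\beta(x)$. So it lies in $B_\beta(x)$ and precedes $c$. Hence $C=D_\beta(c)$ and $B_\beta(c)\setminus\{c\}\subseteq B_\beta(x)$. Continuing recursively gives $F$ and proves (a).

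For (b), let $u,u'\in B_\beta(v)$. There is nothing to prove if $u'=v$. Otherwise, $u'$ has a neighbor in $D_\beta(v)$ and precedes all its nodes, so $D_\beta(v)\subseteq D_\beta(u')$. The node $u$ also has a neighbor in $D_\beta(v)$, and it precedes $u'$. So it is in the boundary of $D_\beta(u')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
Let $P=\bigcup_{x\in X}B_\beta(x)$ and $u\in D$. Since $X\subseteq P$, the node $u$ lies in some piece $Q$, with top $c$. We claim that every neighbor $u'$ of $u$ in $U$ lies in $Q\cup B_\beta(c)$. If $u'\notin D_\beta(c)$, then $u'$ is in the boundary of $D_\beta(c)$, and so in $B_\beta(c)$. Suppose that $u'\in D_\beta(c)\setminus Q$. Then the path in $F$ from $c$ down to $u'$ contains a node $x\in X$. The subtree $D_\beta(x)$ contains $u'$ and is disjoint from $Q$. So $u$ is in its boundary, which contradicts $u\notin P$. This proves the claim.

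By Lemma \ref{lem:forest}(a), $B_\beta(c)\setminus\{c\}\subseteq P$. Thus, the neighbors of $u$ that are in $D$ lie in $Q$. As $D$ is connected, $D\subseteq Q$. Applying the claim to each node of $D$ gives the statement about the boundary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:heavy}]
Call a node heavy if its bag has weight greater than $k$, and light otherwise. The heavy nodes have total weight $N_\beta(k)$. Let $L$ be the set of light nodes that lie in some bag of weight greater than $2k$. It suffices to show that $\omega(L)\leq N_\beta(k)$.

Consider any bag that has a light node, and let $z$ be its last light node. By Lemma \ref{lem:forest}(b), the nodes of the bag up to and including $z$ lie in $B_\beta(z)$, so their weight is at most $k$. This has two consequences. First, the light nodes of any bag have weight at most $k$. Second, let $u\in L$, and take a bag of weight greater than $2k$ that contains $u$. The nodes after its last light node are heavy and have total weight greater than $k$. Each of them has $u$ in its own bag, again by Lemma \ref{lem:forest}(b). Summing $\omega(u)\omega(y)$ over the pairs with $u\in L$, $y$ heavy and $u\in B_\beta(y)$, we get
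\[
k\,\omega(L)\leq\sum_{(u,y)}\omega(u)\omega(y)\leq k\,N_\beta(k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dag}]
Let $U'$ be the moral graph in the first sentence of the lemma, and let $u\in Pre_\alpha(v)$. By the description of $G_\alpha$ and the separation criterion in Section \ref{sec:preliminaries}, $u\rightarrow v$ is in $G_\alpha$ iff $U'$ has a path from $v$ to $u$ that avoids $Pre_\alpha(v)\setminus\{u\}$. This says exactly that $u$ is in the boundary of the component of $v$ in $U'-Pre_\alpha(v)$. The second sentence follows because $U'$ is a subgraph of the moral graph of $G$.
\end{proof}

\end{document}
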